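\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\bar{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\title{\bf Online Learning with Adversaries:\\ Exact Almost Sure Rates for the Last Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the asynchronous sign-based algorithm of Ganesh, Reiffers-Masson, and Thoppe, which estimates a mean $\mu$ from linear measurements that are partly supplied by adversaries. It was known to converge almost surely, and a projected and averaged variant was known to have a rate in expectation. Our main result gives the exact worst-case almost sure order of the error of the last iterate, with no projection or averaging. For stepsizes of orders $n^{-\alpha}$ and $n^{-\beta}$ there are four regimes, with transitions at $\alpha=\beta/2$ and $\alpha=3\beta/2$. Beyond the second transition, we also identify the worst-case limit set of the rescaled error as the reachable set of a differential inclusion. We further give a necessary and sufficient condition for convergence and a mean-square bound. The timescale separation assumed originally turns out to be unnecessary. Reversing it gives the rates of a sample mean under every attack: $\sqrt{\ln\ln n/n}$ almost surely and $1/n$ in mean square.
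\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{mcmahan}, a server solves a global problem from the reports of many clients. Some clients may be slow and others dishonest. One would therefore like a method that updates after every single report and whose current estimate can still be trusted. Asynchronous defences have mostly relied on screening the reports \cite{kardam}, on trusted data at the server \cite{zeno,aflguard}, or on buffering \cite{basgd}. For mean estimation, Ganesh, Reiffers-Masson, and Thoppe \cite{ganesh} gave a method that needs none of these. Client $i$ observes samples of $a_i^TX$, where $a_i^T$ is a row of a known matrix $A$. Running averages $y_n$ of the reports are kept with stepsize $\beta_n$, and the estimate $x_n$ of $\mu=\bE[X]$ takes signed steps of size $\alpha_n$. We determine how fast this method converges.

Three works form the state of the art for it. (i.) The main theorem of \cite{ganesh} shows that $x_n\to\mu$ almost surely (a.s.) when $A$ satisfies the recovery condition of Fawzi, Tabuada, and Diggavi \cite{fawzi}. It assumes $\alpha_n/\beta_n\to0$ and three summability conditions, and it gives no rate for $x_n$. (ii.) Roy et al.\ \cite{roy} prove an $O(n^{-1/2})$ bound on the expected error of a tail average of the iterates, for instance with $\alpha_n=(n+1)^{-1/2}$ and $\beta_n=(n+1)^{-1}$. Their variant has a slightly different $y_n$-update, and it projects $x_n$ onto a compact set that must be known to contain $\mu$. (iii.) Paul et al.\ \cite{paul} extend the method to nonconvex optimization. They obtain a.s.\ convergence, again with $\alpha_n/\beta_n\to0$, and time-averaged rates in expectation. None of these gives a rate for the last iterate $x_n$, or a rate for it along sample paths.

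The general theory does not fill this gap. In smooth two-timescale schemes, each iterate converges at a rate set by its own stepsize \cite{mokkadem}. Without local linearity, the error of the slow iterate can instead be governed by the fast stepsize \cite{han}; see also \cite{sarkar}. Those works have no adversary. Almost sure polynomial rates under attack are known for a different, synchronous estimator \cite{chen}, under a different condition on the measurements.

We make the following contributions.
\begin{enumerate}
\item \textbf{Rates}: For polynomial stepsizes, we prove matching a.s.\ upper and lower bounds on $\|x_n-\mu\|$ for the unmodified algorithm. In one regime we find the exact limit set, and hence the exact constant, through a Differential Inclusion (DI). We also bound $\bE\|x_n-\mu\|^2$. This gives the rate of \cite{roy} in a stronger norm, with neither projection nor averaging.

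\item \textbf{Convergence criterion}: Once the honest averages converge, $x_n\to\mu$ a.s.\ against all attacks if and only if the recovery condition holds, $\sum_n\alpha_n=\infty$, and $\alpha_n\ln n\to0$. No relation between the two stepsizes is needed. The condition $\alpha_n\ln n\to0$ is a classical sufficient one for single-timescale schemes with bounded noise \cite{benaim,kushner}.

\item \textbf{Analysis}: Two arguments do most of the work.
\begin{enumerate}
\item \textit{Pathwise bound}: We bound $\|x_n-\mu\|$ by a maximal time average of the past errors in $y_n$. This starts from the drift inequalities in \cite[Lemma~2]{ganesh}. It also uses Hajek's principle that a drift bounded away from zero gives exponential tails \cite{hajek}, which was applied to stochastic approximation in \cite{law}.
\item \textit{Change of measure}: The same bound shows that $x_n$ would react quickly to a real shift of $\mu$. A Cram\'er-type tilting argument then shows that it must also react to chance fluctuations that imitate such a shift. This yields lower bounds that hold under every attack.
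\end{enumerate}
\end{enumerate}

\section{Setup, Algorithm, and Main Result}
This section recalls the model and the algorithm of \cite{ganesh} and states our theorem. The symbol $\|\cdot\|$ denotes the Euclidean norm.

\medskip\noindent\textbf{Setup}: The random vector $X\in\bR^d$ has mean $\mu$ and $\bE\|X\|^2<\infty$. The matrix $A\in\bR^{p\times d}$ is nonzero and has rows $a_1^T,\dots,a_p^T$. Put $\sigma_i^2=\mathrm{Var}(a_i^TX)$. An unknown set $M\subseteq\{1,\dots,p\}$ of agents is adversarial, where $|M|\le m$ and $1\le m<p$.

Let $(i_n,X_n)_{n\ge1}$ be adapted to a filtration $(\cF_n)$, with $(i_n,X_n)$ independent of $\cF_{n-1}$. Here $i_n$ is uniform on $\{1,\dots,p\}$, and $X_n$ is a copy of $X$ independent of $i_n$. At time $n$, agent $i_n$ is queried and reports $Y_n$. If $i_n\in M^c$, then $Y_n=a_{i_n}^TX_n$. Otherwise, $Y_n$ may be any $\cF_n$-measurable real number. We call a choice of these numbers an \emph{attack}.

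\medskip\noindent\textbf{Algorithm}: From a deterministic initial point $(x_0,y_0)\in\bR^d\times\bR^p$, the server computes
\begin{equation}\label{e:alg}
\begin{aligned}
x_{n+1}&=x_n+\alpha_n\,a_{i_{n+1}}\sign\big(y_n(i_{n+1})-a_{i_{n+1}}^Tx_n\big),\\
y_{n+1}(i)&=y_n(i)+\beta_n\mathbf 1\{i_{n+1}=i\}\,\big(Y_{n+1}-y_n(i)\big),\qquad 1\le i\le p.
\end{aligned}
\end{equation}
Here $\sign(0)=0$, and $(\alpha_n)$ and $(\beta_n)$ are nonincreasing sequences in $(0,1]$. We write $\xi_n=(y_n(i)-a_i^T\mu)_{i\in M^c}$ for the error in the honest averages. As in \cite{ganesh}, for large $n$ we set $\gamma_n=\sqrt{\beta_n\ln(\sum_{k=0}^n\beta_k)}$.

\medskip\noindent\textbf{Assumptions}: Each part of the theorem says which of the following it needs.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{a:A} \textbf{Observation matrix}: $\sum_{i\in S^c}|a_i^Tx|>\sum_{i\in S}|a_i^Tx|$ whenever $x\ne0$ and $|S|=m$.
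\item\label{a:step} \textbf{Stepsizes}: $\alpha_n\sim c_\alpha n^{-\alpha}$ and $\beta_n\sim c_\beta n^{-\beta}$, where $\alpha,\beta\in(0,1]$ and $c_\alpha,c_\beta>0$. If $\beta=1$, then $c_\beta>p/2$.
\item\label{a:noise} \textbf{Noise}: $\bE\|X\|^q<\infty$ for some $q>2/\beta$, and $\sigma_i>0$ for all $i$.
\end{enumerate}

Under \ref{a:step}, define
\begin{equation}\label{e:rate}
r_n=\begin{cases}
\alpha_n\ln n, & \alpha\le\beta/2,\\
\gamma_n, & \beta/2<\alpha<3\beta/2,\\
\sqrt{\beta_n}\,(\ln n)^{1/3}, & \alpha=3\beta/2,\\
\sqrt{\beta_n}, & \alpha>3\beta/2.
\end{cases}
\end{equation}
With $\erf(u)=\frac{2}{\sqrt\pi}\int_0^ue^{-s^2}ds$, consider also the DI
\begin{equation}\label{e:DI}
\dot z\in\Big\{F(z)+\frac1p\sum_{i\in M}\lambda_ia_i:\ \lambda\in[-1,1]^M\Big\},
\qquad F(z)=-\frac1p\sum_{i\in M^c}a_i\erf\Big(\frac{a_i^Tz}{\sigma_i}\Big).
\end{equation}
Its solutions are the trajectories generated by measurable controls $\lambda(t)\in[-1,1]^M$. Let $\cR$ be the closure of the set of points visited by solutions with $z(0)=0$.

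\begin{theorem}\label{t:main}
The iterates in \eqref{e:alg} have the following properties.
\begin{enumerate}
\item\label{s:iff} Let $(\beta_n)$ be such that $\xi_n\to0$ a.s.\ for every $M$ and $y_0$; this is the case if $\sum_n\beta_n=\infty$ and $\sum_n\beta_n^2<\infty$. Then $x_n\to\mu$ a.s.\ for every initial point, every $M$ with $|M|\le m$, and every attack, if and only if
\[
\text{\ref{a:A} holds},\qquad \sum_n\alpha_n=\infty,\qquad\text{and}\qquad\alpha_n\ln n\to0.
\]

\item\label{s:rate} Assume \ref{a:A}--\ref{a:noise} and $M\neq\emptyset$. There are deterministic constants $0<c\le C<\infty$ such that, from any initial point,
\begin{align}
\limsup_{n\to\infty}\frac{\|x_n-\mu\|}{r_n}&\le C\quad\text{a.s., under every attack},\label{e:upper}\\
\limsup_{n\to\infty}\frac{\|x_n-\mu\|}{r_n}&\ge c\quad\text{a.s., under some attack}.\label{e:lower}
\end{align}
If $\beta/2<\alpha\le3\beta/2$, then \eqref{e:lower} holds under every attack.

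\item\label{s:set} Assume \ref{a:A}--\ref{a:noise} and $\alpha>3\beta/2$. Under every attack, the set of limit points of $(x_n-\mu)/\sqrt{\beta_n}$ is a.s.\ contained in $\cR$. Under some attack, it a.s.\ equals $\cR$.

\item\label{s:mse} Assume \ref{a:A}, \ref{a:step}, and $\alpha<1$. Then $\bE\|x_n-\mu\|^2=O(\alpha_n^2+\beta_n)$, uniformly over attacks.
\end{enumerate}
\end{theorem}

Statement~\ref{s:iff} contains the convergence result of \cite{ganesh}, because a monotone square-summable sequence is $o(n^{-1/2})$. Statement~\ref{s:rate} shows that the timescale separation assumed there has a price. Under \ref{a:step}, the requirement $\alpha_n/\beta_n\to0$ forces $\beta<1$, so the worst-case rate is polynomially slower than $n^{-1/2}$. In contrast, take $\alpha_n=(n+1)^{-3/4}$ and $\beta_n=p/(n+p)$. Then every attack gives
\[
\|x_n-\mu\|=O\Big(\sqrt{\tfrac{\ln\ln n}{n}}\Big)\ \text{ a.s.}\qquad\text{and}\qquad\bE\|x_n-\mu\|^2=O\Big(\frac1n\Big).
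\]
The first bound needs a moment of order greater than two, and the second needs only a finite variance. Both are the orders achieved by the mean of $n$ uncorrupted samples.

The condition $\sigma_i>0$ is not used in the proof of \eqref{e:upper}. The moment condition in \ref{a:noise} is used to control $\xi_n$, and in particular to get $\|\xi_n\|=O(\gamma_n)$ a.s. That estimate is stated in \cite{ganesh} under a finite variance, but it needs more when $\beta<1$. Indeed, by \eqref{e:alg} it forces $\mathbf 1\{i_{n+1}=i\}|a_i^TX_{n+1}|=O(\gamma_n/\beta_n)$ for honest $i$. The second Borel--Cantelli lemma then gives $\bE|a_i^TX|^q<\infty$ for all $q<2/\beta$. We therefore prove the estimate afresh in Lemma~\ref{l:y}.

\subsection{Motivation for the Four Regimes}
We give a heuristic explanation of \eqref{e:rate}; the proofs do not depend on it. Let $d=1$, let every $a_i$ equal $1$, and let $|M|=m<p/2$. Then $x_n$ chases the median of the entries of $y_n$, and it has three sources of error.

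First, the same adversary is occasionally queried on the order of $\ln n$ times in a row. This moves $x_n$ by about $\alpha_n\ln n$.

Second, the honest samples may appear to be biased by some amount $L$ for a while. It takes $1/\beta_n$ steps for $y_n$ to respond, and $L/\alpha_n$ more for $x_n$ to cover the distance. Such a stretch has probability about $\exp(-L^2/\beta_n-L^3/\alpha_n)$. It therefore recurs as long as $L\lesssim\min\{\gamma_n,(\alpha_n\ln n)^{1/3}\}$. For $\alpha\ge3\beta/2$, the iterate $x_n$ is too slow to follow the largest fluctuations of $y_n$, and its rate is better than $\gamma_n$.

Third, the honest entries of $y_n$ are approximately normal with variance $\sigma^2\beta_n/2$, where $\sigma^2=\mathrm{Var}(X)$. The adversaries can bias the median on this scale. In this example, \eqref{e:DI} reads $p\dot z\in-(p-m)\erf(z/\sigma)+[-m,m]$. Statement~\ref{s:set} thus shows that, for $\alpha>3\beta/2$, the worst attack gives exactly
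\[
\limsup_{n\to\infty}\frac{|x_n-\mu|}{\sqrt{\beta_n}}=\sigma\erf^{-1}\Big(\frac{m}{p-m}\Big)\quad\text{a.s.}
\]
This is Huber's maximal bias \cite{huber} of the median of $N(0,\sigma^2/2)$ under a contamination fraction $m/p$. The largest of the three errors has order $r_n$.

\section{Proof of Theorem~\ref{t:main}}
We use $c$ and $C$ for positive deterministic constants that may change from line to line. They may depend on $A$, $M$, the law of $X$, and the stepsizes, but not on the attack or the initial point. In an a.s.\ statement, the threshold implicit in ``for large $n$'' may be random. Put
\[
\bA=\max_i\|a_i\|,\qquad D_n=\|x_n-\mu\|,\qquad\tau(k,n)=\sum_{j=k}^{n-1}\alpha_j.
\]
Except in the necessity part of Statement~\ref{s:iff}, \ref{a:A} is in force. By compactness,
\[
\eta:=\min_{\|v\|=1}\frac1p\Big(\sum_{i\in M^c}|a_i^Tv|-\sum_{i\in M}|a_i^Tv|\Big)>0.
\]

\subsection{Informal Outline of the Analysis}
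Section~\ref{ss:DI} collects the deterministic facts we need about \eqref{e:DI}. The rest of the argument has three stages.
\begin{enumerate}[leftmargin=*]
\item $(x_n)$'s analysis: The distance $D_n$ falls at a speed proportional to $\alpha_n$ whenever it exceeds a multiple of $\|\xi_n\|+\alpha_n$. This bounds $D_n$ by time averages of $\|\xi_j\|$ and leads to Statement~\ref{s:iff} (Section~\ref{ss:x}).
\item $(y_n)$'s analysis: We cut time into blocks of length about $1/\beta_n$ and show that $\xi_n$ cannot stay large for many blocks. This gives \eqref{e:upper} (Section~\ref{ss:y}).
\item Sharpness: For $\alpha>3\beta/2$, the honest signs average out to the field $F$, which gives Statement~\ref{s:set} (Section~\ref{ss:avg}). The two middle regimes are handled by a change of measure (Section~\ref{ss:low}).
\end{enumerate}
Section~\ref{ss:rest} assembles Statement~\ref{s:rate} and proves Statement~\ref{s:mse}.

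\subsection{Analysis of the DI in \eqref{e:DI}}\label{ss:DI}
Call a control on $[0,T]$ \emph{simple} if it is a $\{-1,1\}^M$-valued step function with finitely many breakpoints, all rational.

\begin{lemma}\label{l:DI}
Suppose $\sigma_i>0$ for all $i$.
\begin{enumerate}
\item The set $\cR$ is compact, and $\cR\ne\{0\}$ if $M\ne\emptyset$.
\item For each $R>0$ there is $c_R>0$ with the following property. Any two solutions with the same control and with $\|z(0)\|,\|\tilde z(0)\|\le R$ satisfy $\|z(t)-\tilde z(t)\|\le2Re^{-c_Rt}$.
\item Let $\zeta\in\cR$ and $\epsilon>0$. For every large integer $T$, some simple control steers $0$ to within $\epsilon$ of $\zeta$ at time $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $1-\erf(s)\le e^{-s^2}$ for $s\ge0$, we have $u\erf(u/\sigma)\ge|u|-\sigma$. Hence $z^T\dot z\le-\eta\|z\|+\max_i\sigma_i$ along any solution, and all large balls centred at $0$ are forward invariant. Thus $\cR$ is compact. If $j\in M$, then $a_j\ne0$ because $\sigma_j>0$. The control $\lambda_i=\mathbf 1\{i=j\}$ then moves the solution away from $0$.

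The honest rows span $\bR^d$ because $\eta>0$, and $\erf'$ is continuous and positive. So on any ball the symmetric Jacobian of $F$ is at most $-cI$ for some $c>0$. Differentiating $\|z-\tilde z\|^2$ inside an invariant ball gives the second claim.

Since $F(0)=0$, a solution can wait at $0$. A point that is reachable from $0$ is therefore reachable at every large time $T$. The primitive of any control on $[0,T]$ is a uniform limit of primitives of simple controls. As $F$ is Lipschitz, Gronwall's inequality gives the third claim.
\end{proof}

\subsection{A Pathwise Bound on $(x_n)$}\label{ss:x}
Write $x_{j+1}=x_j+\alpha_jg_{j+1}$, and let $\bar g_j=\frac1p\sum_ia_i\sign(y_j(i)-a_i^Tx_j)=\bE[g_{j+1}\mid\cF_j]$. Set
\[
\omega_{j+1}=\frac{(x_j-\mu)^T(g_{j+1}-\bar g_j)}{D_j},\qquad\kappa_j=2\|\xi_j\|+\frac{\bA^2\alpha_j}{2},
\]
with $\omega_{j+1}=0$ if $D_j=0$. For $N<n$ and $0\le\delta<\tau(N,n)$, define
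\[
G_{N,n}=\max_{N\le k\le n}\sum_{j=k}^{n-1}\alpha_j\Big(\omega_{j+1}-\frac\eta4\Big)\ge0,\qquad
H^\delta_{N,n}=\max_{\substack{N\le k<n\\ \tau(k,n)>\delta}}\frac{1}{\tau(k,n)}\sum_{j=k}^{n-1}\alpha_j\kappa_j.
\]

\begin{lemma}\label{l:x}
On every sample path,
\begin{equation}\label{e:path}
D_n\le G_{N,n}+\max\Big\{\frac2\eta H^\delta_{N,n}+\bA(\alpha_N+\delta),\ \ D_N-\frac\eta4\tau(N,n)\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{e:G2}
\bE[G_{N,n}^2\mid\cF_N]\le C\alpha_N^3/\alpha_n,
\end{equation}
and a.s., for large $N$,
\begin{equation}\label{e:Gas}
\sup_{n>N}G_{N,n}\le C\sup_{k\ge N}\alpha_k\ln k.
\end{equation}
\end{lemma}
\begin{proof}
For real $u$ and $s$, we have $u\sign(s-u)\le-|u|+2|s|$; to see this, treat $|u|>|s|$ and $|u|\le|s|$ separately. Apply this with $u=a_i^T(x_j-\mu)$ and $s=\xi_j(i)$ for honest $i$, and bound each adversarial term by its absolute value. As in \cite[Lemma~2]{ganesh}, this gives $(x_j-\mu)^T\bar g_j\le-\eta D_j+2\|\xi_j\|$. Now expand $D_{j+1}^2$ and use $\sqrt{D^2+s}\le D+s/(2D)$. Whenever $D_j>0$, we get
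\begin{equation}\label{e:step}
D_{j+1}\le D_j+\alpha_j\big(-\eta+\kappa_j/D_j+\omega_{j+1}\big).
\end{equation}

Let $r=2H^\delta_{N,n}/\eta>0$. If $D_n\le r$, then \eqref{e:path} holds. Otherwise, let $k\ge N$ be the least index such that $D_j>r$ for all $k\le j\le n$. Either $k=N$, or $D_k\le r+\bA\alpha_N$. If $\tau(k,n)\le\delta$, then $k>N$, and so $D_n\le r+\bA(\alpha_N+\delta)$. If $\tau(k,n)>\delta$, then $\sum_{j=k}^{n-1}\alpha_j\kappa_j/D_j\le\eta\tau(k,n)/2$. Summing \eqref{e:step} then gives $D_n\le D_k+G_{N,n}-\eta\tau(k,n)/4$. In each case \eqref{e:path} follows.

Given $\cF_j$, the variable $\omega_{j+1}$ is centred and lies in an interval of length $2\bA$. Let $\theta_N=\eta/(4\bA^2\alpha_N)$. For $j\ge N$, Hoeffding's lemma yields
\[
\bE\big[e^{\theta_N\alpha_j(\omega_{j+1}-\eta/4)}\mid\cF_j\big]\le e^{-\theta_N\alpha_j\eta/8}.
\]
A union bound over $k$ gives, for $u>0$,
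\[
\bP(G_{N,n}>u\mid\cF_N)\le e^{-\theta_Nu}\sum_{l\ge1}e^{-l\theta_N\alpha_n\eta/8}\le C\frac{\alpha_N}{\alpha_n}e^{-\theta_Nu}.
\]
This implies \eqref{e:G2}. Next, by the maximal inequality for nonnegative supermartingales, the quantity $\sup_n\sum_{j=k}^{n-1}\alpha_j(\omega_{j+1}-\eta/4)$ exceeds $2(\ln k)/\theta_k$ with probability at most $k^{-2}$. The Borel--Cantelli lemma gives \eqref{e:Gas}.
\end{proof}

The only probabilistic fact used above is that $i_{j+1}$ is uniform given $\cF_j$. Lemma~\ref{l:x} therefore holds under any measure with this property. It also holds with any fixed point in place of $\mu$ in the definitions of $D_j$, $\xi_j$, and $\omega_{j+1}$. We use both extensions in Section~\ref{ss:low}.

We next describe the attacks that we need. An adversary $i$ queried at time $n$ \emph{pushes with sign} $s\in\{-1,1\}$ if it reports the value that makes $y_n(i)=a_i^Tx_0+2s\bA^2n$. By the Borel--Cantelli lemma, there is an a.s.\ finite time $T_*$, determined by $(i_n)$ alone, such that for all $k\ge T_*$ every agent is queried in $(k/2,k]$. Also, $|a_i^T(x_k-x_0)|\le\bA^2k$. Hence, if $i$ pushes at every query, then for all $k\ge T_*$ the sign of $y_k(i)-a_i^Tx_k$ is that of its latest push.

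\begin{lemma}\label{l:runs}
Suppose some $j\in M$ with $a_j\ne0$ always pushes with sign $+1$. Then a.s., for large $n$, $\max_{\lfloor n/2\rfloor\le k\le n}D_k\ge c\,\alpha_n\ln n$.
\end{lemma}
\begin{proof}
Let $l=\lfloor\ln n/(2\ln p)\rfloor$. For large $n$, the interval $(n/2,n]$ contains at least $n/(3l)$ disjoint stretches of $l$ consecutive times. Each consists only of queries to $j$ with probability $p^{-l}\ge n^{-1/2}$. The probability that none does is at most $e^{-\sqrt n/(3l)}$, which is summable. Over such a stretch after $T_*$, the iterate moves by at least $\|a_j\|\alpha_nl$. At one end of the stretch, its distance from $\mu$ is at least half of this.
\end{proof}

\begin{proof}[Proof of Statement~\ref{s:iff}, Theorem~\ref{t:main}]
For honest $i$, we have $\bE[\xi_{n+1}(i)^2\mid\cF_n]\le(1-\beta_n/p)\xi_n(i)^2+\sigma_i^2\beta_n^2$. If $\sum\beta_n^2<\infty$, the Robbins--Siegmund theorem \cite{robbins} shows that a.s.\ $\xi_n(i)^2$ converges and $\sum\beta_n\xi_n(i)^2<\infty$. If also $\sum\beta_n=\infty$, the limit is $0$.

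\emph{Sufficiency.} Take $\delta=0$ in \eqref{e:path} and let $n\to\infty$ with $N$ fixed. Since $\tau(N,n)\to\infty$, \eqref{e:Gas} shows that a.s., for large $N$,
\[
\limsup_nD_n\le C\sup_{k\ge N}\big(\alpha_k\ln k+\|\xi_k\|\big).
\]
The right side tends to $0$ as $N\to\infty$.

\emph{Necessity.} If $\sum\alpha_n<\infty$, then $x_n$ stays within distance $\bA\sum\alpha_n$ of $x_0$, so a distant $x_0$ prevents convergence. If $\alpha_n\ln n\not\to0$, apply Lemma~\ref{l:runs} with $M=\{j\}$ for some $a_j\neq0$.

Finally, suppose the inequality in \ref{a:A} fails for a set $S$ and a vector $v\ne0$. Take $M=S$, and let each $i\in M$ always push with a sign $s_i$ such that $s_ia_i^Tv=|a_i^Tv|$. Put $\chi_k=|a_{i_k}^Tv|$ if $i_k\in M$, and $\chi_k=-|a_{i_k}^Tv|$ otherwise. These variables are IID and bounded, with nonnegative mean, and
\[
v^T(x_n-x_0)\ge\sum_{k<n}\alpha_k\chi_{k+1}-2\bA\|v\|T_*.
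\]
A martingale with bounded increments a.s.\ either converges or has upper limit $+\infty$. So the upper limit of the right side is a.s.\ greater than $-\infty$, and its law does not depend on $x_0$. For $x_0=\mu+Lv$ with $L$ large, we obtain $\limsup_nv^T(x_n-\mu)>0$ with positive probability.
\end{proof}

\subsection{Almost Sure Upper Bounds}\label{ss:y}
From now on, \ref{a:step} holds. Let $n_b$ be the least $n$ with $\sum_{k<n}\beta_k\ge b$, and call $[n_b,n_{b+1})$ \emph{block} $b$. The sum of $\beta_k$ over any $h$ consecutive blocks lies in $[h-1,h+1]$, and its sum over block $b$ tends to $1$. Put $\nu=0$ if $\beta<1$, and $\nu=1/c_\beta$ if $\beta=1$. Then, as $b\to\infty$,
\begin{equation}\label{e:blocks}
\frac{\beta_{n_b}}{\beta_{n_{b+1}}}\to e^\nu,\qquad n_{b+1}-n_b\asymp\frac1{\beta_{n_b}},\qquad\gamma_n^2\sim\beta_n\ln b\ \text{ for $n$ in block $b$}.
\end{equation}
By \ref{a:step}, $\rho_*:=e^{\nu/2-1/p}<1$. Fix $\rho\in(\rho_*,1)$.

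Fix an honest $i$. The following quantities depend on $i$, which we suppress:
\[
I_n=\mathbf 1\{i_n=i\},\qquad w_n=I_n\,a_i^T(X_n-\mu),\qquad\pi_{k,j}=\prod_{s=k}^{j-1}(1-\beta_sI_{s+1}).
\]
By \eqref{e:alg}, for $k\le j$,
\begin{equation}\label{e:unroll}
\xi_j(i)=\pi_{k,j}\,\xi_k(i)+\sum_{s=k}^{j-1}\pi_{s+1,j}\,\beta_sw_{s+1}.
\end{equation}
The weights $\pi_{s+1,j}$ lie in $[0,1]$ and are nondecreasing in $s$. Summation by parts thus gives
\begin{equation}\label{e:abel}
|\xi_j(i)|\le\pi_{k,j}|\xi_k(i)|+2\max_{k\le l\le j}\Big|\sum_{s=k}^{l-1}\beta_sw_{s+1}\Big|.
\end{equation}
Define
\[
U_b=\frac{2}{\sqrt{\beta_{n_b}}}\max_{n_b\le l\le n_{b+1}}\Big|\sum_{s=n_b}^{l-1}\beta_sw_{s+1}\Big|,\qquad
V_b=\frac{|\xi_{n_b}(i)|}{\sqrt{\beta_{n_b}}},\qquad
\rho_b=\pi_{n_b,n_{b+1}}\sqrt{\frac{\beta_{n_b}}{\beta_{n_{b+1}}}}.
\]
The $U_b$ are independent, and \eqref{e:abel} shows that
\begin{equation}\label{e:rec}
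V_{b+1}\le\rho_bV_b+CU_b,\qquad|\xi_j(i)|\le\sqrt{\beta_{n_b}}\,(U_b+V_b)\ \text{ for $j$ in block $b$}.
\end{equation}

\begin{lemma}\label{l:y}
For large $b$, we have $\bP(\rho_b>\rho)\le e^{-c/\beta_{n_b}}$ and $\bE[U_b^2+V_b^2]\le C$. In particular, a.s., $\rho_b\le\rho$ for large $b$. If \ref{a:noise} holds, then a.s., for all large $b_1\le b_2$,
\begin{equation}\label{e:blocksum}
\sum_{b=b_1}^{b_2}(U_b^2+V_b^2)\le C(b_2-b_1+\ln b_2),
\end{equation}
and a.s., for all large $k<n$,
\begin{equation}\label{e:xi}
\|\xi_n\|\le C\gamma_n,\qquad\sum_{j=k}^{n-1}\|\xi_j\|^2\le C\Big(\sum_{j=k}^{n-1}\beta_j+\ln n\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\pi_{n_b,n_{b+1}}\le\exp(-\sum_s\beta_sI_{s+1})$, with the sum taken over block $b$. The mean of this sum tends to $1/p$, and $\sum_s\beta_s^2\le2\beta_{n_b}$. Hoeffding's inequality and \eqref{e:blocks} give the bound on $\bP(\rho_b>\rho)$. It is summable because $n_b\ge b$.

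Doob's inequality gives $\bE U_b^2\le C$. The variable $\rho_b$ is bounded by a constant and is independent of $V_b$. Hence \eqref{e:rec} gives $\|V_{b+1}\|_{L^2}\le\frac{1+\rho}2\|V_b\|_{L^2}+C$ for large $b$, and so $\bE V_b^2\le C$ for large $b$.

Now assume \ref{a:noise}. We use the Fuk--Nagaev inequality \cite{nagaev}, in the maximal form obtained by combining it with Etemadi's inequality. It states that, for $q>2$ and finitely many independent centred variables $Z_s$,
\[
\bP\Big(\max_l\Big|\sum_{s\le l}Z_s\Big|>u\Big)\le C_q\exp\Big(-\frac{c_qu^2}{\sum_s\bE Z_s^2}\Big)+\frac{C_q}{u^q}\sum_s\bE|Z_s|^q.
\]
It yields a constant $\theta>0$ such that
\[
\bP(U_b>u)\le Ce^{-2\theta u^2}+C\beta_{n_b}^{q/2-1}\qquad(u\ge1).
\]
By \eqref{e:blocks}, $\sum_b\beta_{n_b}^{q/2-1}\le C\sum_n\beta_n^{q/2}<\infty$. The terms on the left are nonincreasing, so $\beta_{n_b}^{q/2-1}\le C/b$.

Let $\tilde U_b=U_b\mathbf 1\{\theta U_b^2\le\ln b\}$. By the Borel--Cantelli lemma, a.s., $U_b=\tilde U_b$ for large $b$. Integrating the tail bound gives $\bE e^{\theta\tilde U_b^2}\le C+Cb\,\beta_{n_b}^{q/2-1}\le e^{C'}$ for a constant $C'$. By independence,
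\[
\bP\Big(\theta\sum_{b=b_1}^{b_2}\tilde U_b^2>C'(b_2-b_1+1)+3\ln b_2\Big)\le b_2^{-3}.
\]
This is summable over pairs $b_1\le b_2$, which proves the part of \eqref{e:blocksum} that concerns $U_b$.

For large $b$ we now have $V_{b+1}\le\rho V_b+CU_b$ and $U_b^2\le C\ln b$. It follows that $V_b^2\le C\ln b$ for large $b$. By convexity, $V_{b+1}^2\le\rho V_b^2+CU_b^2$. Summing this gives $(1-\rho)\sum_{b=b_1}^{b_2}V_b^2\le V_{b_1}^2+C\sum_{b=b_1}^{b_2}U_b^2$, which completes \eqref{e:blocksum}.

The first bound in \eqref{e:xi} follows from \eqref{e:blocks}, \eqref{e:rec}, and the case $b_1=b_2$. For the second, the sum of $\xi_j(i)^2$ over block $b$ is at most $C(U_b^2+V_b^2)$. The interval $[k,n)$ meets at most $3+\sum_{j=k}^{n-1}\beta_j$ blocks, each of index at most $n$, so \eqref{e:blocksum} applies.
\end{proof}

\begin{proposition}\label{p:upper}
Under \ref{a:A}--\ref{a:noise}, the bound \eqref{e:upper} holds, whether or not $M$ is empty.
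\end{proposition}
\begin{proof}
By \eqref{e:xi} and the sufficiency part of Statement~\ref{s:iff}, $D_n\to0$ a.s. Take $N=\lfloor n/2\rfloor$. Then $\tau(N,n)\ge c$ because $\alpha\le1$, so the second entry of the maximum in \eqref{e:path} is negative for large $n$. With $\delta=0$, \eqref{e:Gas} and \eqref{e:xi} give $D_n\le C(\alpha_n\ln n+\gamma_n)$. This settles the case $\alpha<3\beta/2$.

For $\alpha\ge3\beta/2$, take $\delta=(\alpha_n\ln n)^{1/3}$. Suppose $k\ge N$ and $\tau(k,n)>\delta$. Note that $\tau(k,n)\ge(n-k)\alpha_n$ as well. Jensen's inequality and \eqref{e:xi} give
\[
\Big(\frac{1}{\tau(k,n)}\sum_{j=k}^{n-1}\alpha_j\|\xi_j\|\Big)^2\le\frac{C\alpha_N\big((n-k)\beta_N+\ln n\big)}{\tau(k,n)}\le C\Big(\beta_n+\frac{\alpha_n\ln n}{\delta}\Big)=C(\beta_n+\delta^2).
\]
Thus $D_n\le C\big(\alpha_n\ln n+\sqrt{\beta_n}+(\alpha_n\ln n)^{1/3}\big)\le Cr_n$ for large $n$.
\end{proof}

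\subsection{The Limit Set for $\alpha>3\beta/2$}\label{ss:avg}
Here we assume \ref{a:A}--\ref{a:noise} and $\alpha>3\beta/2$; in particular, $\beta<1$. We follow the averaging approach to stochastic approximation \cite{kushner}, but on the spatial scale $\sqrt{\beta_n}$. Put $\Delta_n=\sqrt{\beta_n}/\alpha_n$ and $J_n(t)=[n,n+\lfloor t\Delta_n\rfloor)$. Since $\Delta_n=o(n)$, the ratios $\alpha_j/\alpha_n$ and $\beta_j/\beta_n$ tend to $1$ uniformly over $j\in J_n(t)$ for fixed $t>0$. The number of blocks that meet $J_n(t)$ has order $\beta_n\Delta_n\asymp n^{\alpha-3\beta/2}$.

\begin{lemma}\label{l:avg}
Almost surely, for all $t\ge0$ and all rational $u$,
\begin{align*}
\frac p{\Delta_n}\sum_{j\in J_n(t)}\mathbf 1\{i_{j+1}=i\}&\to t&&(1\le i\le p),\\
\frac p{\Delta_n}\sum_{j\in J_n(t)}\mathbf 1\{i_{j+1}=i\}\sign\Big(\frac{\xi_j(i)}{\sqrt{\beta_n}}-u\Big)&\to-t\erf\Big(\frac u{\sigma_i}\Big)&&(i\in M^c).
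\end{align*}
\end{lemma}
\begin{proof}
The summands are bounded, so it suffices to treat a fixed rational $t>0$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, replacing $p\mathbf 1\{i_{j+1}=i\}$ by $1$ changes each expression by $o(1)$ a.s. This proves the first claim.

Let $Z$ be standard normal. Then $\bE\sign(\sigma_iZ/\sqrt2-u)=-\erf(u/\sigma_i)$. Since $Z$ has no atoms, we may approximate $\sign(\cdot-u)$ from above and below by Lipschitz functions. It thus suffices to prove, for each bounded Lipschitz $f$, that
\begin{equation}\label{e:erg}
\frac1{\Delta_n}\sum_{j\in J_n(t)}f\big(\xi_j(i)/\sqrt{\beta_n}\big)\to t\,\bE f(\sigma_iZ/\sqrt2)\quad\text{a.s.}
\end{equation}
Fix an integer $K$. In this proof, $C$ may depend on $f$ and $t$, but not on $K$. For $j$ in block $b$, put $k=n_{b-K}$ and $\hat\xi_j=\xi_j(i)-\pi_{k,j}\xi_k(i)$. By \eqref{e:unroll}, $\hat\xi_j$ depends only on the pairs $(i_{s+1},X_{s+1})$ with $s$ in blocks $b-K,\dots,b$.

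\emph{Truncation.} A.s., for large $b$, we have $|\xi_j(i)-\hat\xi_j|\le\rho^K\sqrt{\beta_{n_b}}\,V_{b-K}$. The number of blocks meeting $J_n(t)$ grows faster than $\ln n$. So by \eqref{e:blocksum}, the average of $V_{b-K}$ over these blocks is at most $C$ for large $n$. Replacing $\xi_j(i)$ by $\hat\xi_j$ therefore changes the left side of \eqref{e:erg} by at most $C\rho^K$.

\emph{Concentration.} Split $\sum_{j\in J_n(t)}f(\hat\xi_j/\sqrt{\beta_n})$ according to blocks. Each piece is bounded by $C/\beta_n$. Pieces whose block indices are congruent modulo $K+1$ are independent. Apply Hoeffding's inequality to each residue class. The whole sum then differs from its mean by more than $\epsilon\Delta_n$ with probability at most $2(K+1)\exp(-c'\beta_n\Delta_n)$, where $c'>0$ does not depend on $n$. This is summable in $n$.

\emph{Mean.} Given the whole sequence $(i_s)$, the variable $\hat\xi_j/\sqrt{\beta_n}$ is a weighted sum of IID centred variables of variance $\sigma_i^2$. The weights are $\pi_{s+1,j}\beta_sI_{s+1}/\sqrt{\beta_n}=O(\sqrt{\beta_n})$. Since
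\[
\pi_{s+1,j}^2-\pi_{s,j}^2=\pi_{s+1,j}^2\,\beta_s(2-\beta_s)I_{s+1},
\]
their squares add up to $(1-\pi_{k,j}^2)/2+o(1)$. Both estimates are uniform in $(i_s)$ and in $j\in J_n(t)$. By Lindeberg's central limit theorem, the conditional mean of $f(\hat\xi_j/\sqrt{\beta_n})$ is within $C\pi_{k,j}+o(1)$ of $\bE f(\sigma_iZ/\sqrt2)$, again uniformly. Finally, $\bE\pi_{k,j}\le e^{-(K-1)/p}\le C\rho^K$.

Together, these steps show that a.s.\ the two sides of \eqref{e:erg} differ by at most $C\rho^K+o(1)$. Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Statement~\ref{s:set}, Theorem~\ref{t:main}]
Fix a sample path on which $T_*<\infty$ and the conclusions of Proposition~\ref{p:upper} and Lemma~\ref{l:avg} hold. Let $R$ be the constant in \eqref{e:upper}. Define
\[
z_n(t)=\frac{x_{n+\lfloor t\Delta_n\rfloor}-\mu}{\sqrt{\beta_n}},\qquad
\Lambda_{n,i}(t)=\frac p{\Delta_n}\sum_{j\in J_n(t)}\mathbf 1\{i_{j+1}=i\}\sign\big(y_j(i)-a_i^Tx_j\big).
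\]
By \eqref{e:alg}, $z_n(t)=z_n(0)+\frac1p\sum_ia_i\Lambda_{n,i}(t)+o(1)$, locally uniformly in $t$. Also, $|\Lambda_{n,i}(t)-\Lambda_{n,i}(s)|\le p|t-s|+p/\Delta_n$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which $z_n\to z$ and $\Lambda_{n,i}\to\Lambda_i$ locally uniformly, with $\|z(0)\|\le R$. The first claim of Lemma~\ref{l:avg} shows that each $\Lambda_i$ is $1$-Lipschitz.

Let $i$ be honest, and suppose $u_-<a_i^Tz<u_+$ on $[s,t]$, with $u_\pm$ rational. We have $y_j(i)-a_i^Tx_j=\xi_j(i)-a_i^T(x_j-\mu)$. The monotonicity of $\sign$ and Lemma~\ref{l:avg} therefore give
\[
-\erf(u_+/\sigma_i)\le\frac{\Lambda_i(t)-\Lambda_i(s)}{t-s}\le-\erf(u_-/\sigma_i).
\]
Hence $\dot\Lambda_i=-\erf(a_i^Tz/\sigma_i)$. Thus every such limit $z$ solves \eqref{e:DI}, with control $(\dot\Lambda_i)_{i\in M}$.

Suppose $(x_k-\mu)/\sqrt{\beta_k}\to\zeta$ along a sequence of indices $k$. Fix $T>0$ and apply the above along $n=k-\lfloor T\Delta_k\rfloor$. Since $n/k\to1$, we obtain a solution with $\|z(0)\|\le R$ and $z(T)=\zeta$. The solution from $0$ with the same control stays in $\cR$. By Lemma~\ref{l:DI}, $\zeta$ is within $2Re^{-c_RT}$ of $\cR$. Letting $T\to\infty$ gives $\zeta\in\cR$.

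For the converse, there are countably many pairs $(T,\lambda)$ consisting of a positive integer $T$ and a simple control on $[0,T]$. List them so that each appears infinitely often, and let the adversaries play the list in order. A play of $(T,\lambda)$ that begins at time $n$ lasts $\lceil T\Delta_n\rceil$ steps. An adversary $i$ queried at a time $j$ of this play pushes with sign $\lambda_i((j-n)/\Delta_n)$.

After $T_*$, the sign that enters \eqref{e:alg} at a query of $i$ is that of its previous push. It thus differs from the current value of $\lambda_i$ at most once on each piece of $\lambda$. Along the starting times of the plays of $(T,\lambda)$, Lemma~\ref{l:avg} then gives $\Lambda_{n,i}(t)\to\int_0^t\lambda_i$ for $i\in M$ and $t\le T$. By the second claim of Lemma~\ref{l:DI}, $(x_k-\mu)/\sqrt{\beta_k}$ has a limit point within $2Re^{-c_RT}$ of the point to which $\lambda$ steers $0$ at time $T$. The set of limit points is closed, so the third claim of that lemma shows that it contains $\cR$.
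\end{proof}

\subsection{A Lower Bound under Every Attack}\label{ss:low}
\begin{proposition}\label{p:lower}
Assume \ref{a:A}--\ref{a:noise} and $\beta/2<\alpha\le3\beta/2$. Then $\limsup_nD_n/r_n\ge c$ a.s., under every attack.
\end{proposition}
\begin{proof}
Let $K$ be a large integer, to be chosen below. The constants $c$ and $C$ will not depend on $K$, but the meaning of ``large $b$'' and of $o(\cdot)$ may.

\emph{The window.} For a block index $b$, put $h=h_b=1$ if $\alpha<3\beta/2$, and $h=h_b=\lceil C_1(\ln b)^{1/3}\rceil$ if $\alpha=3\beta/2$. Set
\[
N=n_b,\qquad N'=n_{b+Kh},\qquad n=n_{b+(K+1)h},\qquad L=r_n/K.
\]
If $\beta<1$, then $n/N\to1$ and $\ln n\asymp\ln b$. If $\beta=1$, then $h=1$. In both cases, \eqref{e:blocks} gives, for large $b$,
\[
\alpha_{N'}\le C\alpha_n,\qquad r_{N'}\le Cr_n,\qquad c\,r_n\le\gamma_N\le Ce^{K\nu/2}\gamma_n.
\]
We claim that, for a suitable constant $C_1$ and large $b$,
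\begin{gather}
\tfrac\eta4\,\tau(N',n)\ge r_{N'}+L,\qquad(n-N)L^2\le C(\ln b)/K,\label{e:win1}\\
e^{-Kh/p}\gamma_N\le C\rho_*^Kr_n,\qquad\alpha_n+\sqrt{Kh\beta_N}=o(r_n).\label{e:win2}
\end{gather}
For the first relation, note that $\tau(N',n)\ge ch\alpha_n/\beta_n$. If $\alpha<3\beta/2$, this is polynomially larger than $r_n$. If $\alpha=3\beta/2$, it is at least $cC_1r_n$, and we fix $C_1$ large, independently of $K$. The second relation follows from $n-N\le3Kh/\beta_n$ and $hr_n^2/\beta_n\le C\ln b$. The third follows from the bound on $\gamma_N$ if $\alpha<3\beta/2$, and from $e^{-Kh/p}(\ln b)^{1/6}\to0$ if $\alpha=3\beta/2$. The fourth holds because $\alpha>\beta/2$, $h=o(r_n^2/\beta_n)$, and $\beta_N/\beta_n$ is bounded for fixed $K$.

\emph{The tilted measure.} Fix a unit vector $v$. For honest $i$, let
\[
f_i(x)=\frac{\sign(a_i^T(x-\mu))-\bE\sign(a_i^T(X-\mu))}{\bE|a_i^T(X-\mu)|}.
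\]
This function is bounded, $\bE f_i(X)=0$, and $\bE[f_i(X)\,a_i^T(X-\mu)]=1$. Put $f_i=0$ for $i\in M$. Define $\bQ$ by
\[
\frac{d\bQ}{d\bP}=\Psi:=\prod_{j=N+1}^n\big(1+L\,(a_{i_j}^Tv)\,f_{i_j}(X_j)\big).
\]
For large $b$, each factor lies in $[1/2,2]$. The $j$-th factor has mean $1$ given $\cF_{j-1}$ and $i_j$. Hence $\bQ=\bP$ on $\cF_N$, and under $\bQ$ the index $i_j$ is still uniform given $\cF_{j-1}$. For $N<j\le n$, given $\cF_{j-1}$ and $i_j=i\in M^c$, the report $Y_j$ has $\bQ$-mean $a_i^T(\mu+Lv)$ and $\bQ$-variance at most $2\sigma_i^2$. By \eqref{e:win1}, if $K$ is large enough,
\begin{equation}\label{e:chi}
\bE[\Psi^2\mid\cF_N]\le(1+CL^2)^{n-N}\le b^{C/K}\le\sqrt b.
\end{equation}

\emph{The iterates under $\bQ$.} Use primes on $D$, $\xi$, $w$, and $G$ to indicate that $\mu$ is replaced by $\mu+Lv$. Let $B_b\in\cF_N$ be the event $\{\|\xi_N\|\le C\gamma_N\}$, with the constant from \eqref{e:xi}. On $B_b$ we also have $\|\xi'_N\|\le C\gamma_N$, since $L\le r_n$.

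Inequality \eqref{e:abel} holds for $\xi'$ and $w'$. Under $\bQ$, the variables $w'_j$ with $N<j\le n$ are martingale differences with bounded conditional variances. Moreover, $\bE_\bQ[\pi_{N,N'}\mid\cF_N]\le e^{-(Kh-1)/p}$ and $\sum_{j=N}^{n-1}\beta_j^2\le3Kh\beta_N$. So on $B_b$, Doob's inequality and \eqref{e:win2} give
\[
\bE_\bQ\Big[\max_{N'\le j\le n}\|\xi'_j\|\ \Big|\ \cF_N\Big]\le Ce^{-Kh/p}\gamma_N+C\sqrt{Kh\beta_N}\le\big(C\rho_*^K+o(1)\big)r_n.
\]
Let $E_b=\{D_{N'}\ge r_{N'}\}\cup\{D_n\ge L/2\}\in\cF_n$. Outside $E_b$, we have $D'_n>L/2$, and $D'_{N'}\le\eta\tau(N',n)/4$ by \eqref{e:win1}. The primed version of \eqref{e:path} on $[N',n]$, with $\delta=0$, then shows that
\[
L/2<G'_{N',n}+C\alpha_n+C\max_{N'\le j\le n}\|\xi'_j\|\qquad\text{outside }E_b.
\]
Apply \eqref{e:G2} under $\bQ$. On $B_b$, the conditional $\bQ$-mean of the right side given $\cF_N$ is at most $(C\rho_*^K+o(1))r_n$. Fix $K$ so large that \eqref{e:chi} holds and $C\rho_*^K\le1/(8K)$. For large $b$, this mean is then at most $L/4$. Markov's inequality gives $\bQ(E_b\mid\cF_N)\ge1/2$ on $B_b$.

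\emph{Return to $\bP$.} By the Cauchy--Schwarz inequality and \eqref{e:chi},
\[
\bP(E_b\mid\cF_N)\ge\frac{\bQ(E_b\mid\cF_N)^2}{\bE[\Psi^2\mid\cF_N]}\ge\frac1{4\sqrt b}\qquad\text{on }B_b.
\]
Start from a large $b_1$ and set $b_{k+1}=b_k+(K+1)h_{b_k}$, so that $E_{b_k}\in\cF_{n_{b_{k+1}}}$. Eventually $b_{k+1}-b_k\le\sqrt{b_k}$. Hence $b_k=O(k^2)$ and $\sum_kb_k^{-1/2}=\infty$. By Lemma~\ref{l:y}, a.s., $B_b$ occurs for all large $b$. Thus $\sum_k\bP(E_{b_k}\mid\cF_{n_{b_k}})=\infty$ a.s. By L\'evy's conditional Borel--Cantelli lemma, infinitely many of the $E_{b_k}$ occur a.s. Therefore $\limsup_nD_n/r_n\ge1/(2K)$ a.s.
\end{proof}

\subsection{Rest of the Proof}\label{ss:rest}
\begin{proof}[Proof of Statement~\ref{s:rate}, Theorem~\ref{t:main}]
Proposition~\ref{p:upper} gives \eqref{e:upper}. For $\alpha\le\beta/2$, \eqref{e:lower} follows from Lemma~\ref{l:runs}, because $r_k\le Cr_n$ for $\lfloor n/2\rfloor\le k\le n$. For $\beta/2<\alpha\le3\beta/2$, it is Proposition~\ref{p:lower}. For $\alpha>3\beta/2$, it follows from Statement~\ref{s:set}, because $\cR\ne\{0\}$ by Lemma~\ref{l:DI}.
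\end{proof}

\begin{proof}[Proof of Statement~\ref{s:mse}, Theorem~\ref{t:main}]
We use only the part of Lemma~\ref{l:y} that does not need \ref{a:noise}. Since $\alpha<1$, we have $\tau(0,n)\sim c_\alpha n^{1-\alpha}/(1-\alpha)$. So there is a constant $\epsilon\in(0,1)$ such that, with $N=\lfloor\epsilon n\rfloor$ and for all large $n$,
\[
D_N\le D_0+\bA\,\tau(0,N)\le\tfrac\eta4\,\tau(N,n).
\]
The threshold on $n$ is deterministic and does not depend on the attack. Now \eqref{e:path} with $\delta=0$ gives
\begin{equation}\label{e:mse}
D_n\le G_{N,n}+C\alpha_n+C\sum_{i\in M^c}\max_{N\le k<n}\frac1{n-k}\sum_{j=k}^{n-1}|\xi_j(i)|.
\end{equation}
By \eqref{e:G2}, $\bE G_{N,n}^2\le C\alpha_n^2$.

Fix an honest $i$. Let $b_1$ and $b_2$ be the blocks that contain $N$ and $n-1$. For this proof, set $U_b=V_b=0$ when $b<b_1$. For a nonnegative sequence $(u_b)$, write
\[
u^*=\sup_{l\ge1}\frac1l\sum_{s=0}^{l-1}u_{b_2-s}.
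\]
Every block $b\in[b_1,b_2]$ has $\beta_{n_b}\asymp\beta_n$ and length of order $1/\beta_n$. If $[k,n)$ meets $l$ blocks, then either $l\le2$ or $n-k\ge cl/\beta_n$. In both cases, \eqref{e:rec} bounds the average in \eqref{e:mse} by $C\sqrt{\beta_n}\,(U+V)^*$.

Let $\Omega_n$ be the event that $\rho_b\le\rho$ for all $b\in[b_1,b_2]$ and all honest $i$. On $\Omega_n$, \eqref{e:rec} gives $V_b\le V_{b_1}+C\sum_{s\ge1}\rho^sU_{b-s}$ for $b\le b_2$. Hence
\begin{equation}\label{e:star}
(U+V)^*\le V_{b_1}+C\sum_{s\ge0}\rho^s\,(U_{\cdot-s})^*\qquad\text{on }\Omega_n.
\end{equation}
Suppose the $u_b$ are independent and nonnegative, with $\bE u_b^2\le C$. Rounding $l$ up to a power of two shows that
\[
u^*\le C+2\sum_{k\ge0}\Big|2^{-k}\sum_{s=0}^{2^k-1}\big(u_{b_2-s}-\bE u_{b_2-s}\big)\Big|.
\]
Thus $\|u^*\|_{L^2}\le C+C\sum_k2^{-k/2}\le C$. This applies to every shift of $(U_b)$. By Lemma~\ref{l:y}, the right side of \eqref{e:star} therefore has $L^2$ norm at most $C$. It follows that $\bE[D_n^2\mathbf 1_{\Omega_n}]\le C(\alpha_n^2+\beta_n)$ for large $n$.

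Finally, Lemma~\ref{l:y} gives $\bP(\Omega_n^c)\le Cn\exp(-cn^\beta)$, and $D_n\le D_0+\bA n$ always. The contribution of $\Omega_n^c$ is thus $o(\beta_n)$, uniformly over attacks.
\end{proof}

\section{Discussions and Future Directions}
We have characterized when the algorithm of \cite{ganesh} converges, and we have found the worst-case a.s.\ order of its error for polynomial stepsizes. For tuning, the conclusion is to take $\beta_n\sim c_\beta/n$ with $c_\beta>p/2$, and any $\alpha\in(1/2,1)$. The adversaries then affect only the constants in our bounds. We close with two questions that the theorem leaves open.

\medskip\noindent\textbf{Exact constants:} For $\alpha>3\beta/2$, the worst-case value of the upper limit in \eqref{e:upper} is $\max_{z\in\cR}\|z\|$. In the other three regimes, our upper and lower bounds agree only up to a constant factor. At $\alpha=3\beta/2$, the proof of Proposition~\ref{p:lower} suggests that the constant is the value of an optimal control problem, but we have not proved this.

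\medskip\noindent\textbf{Heavier tails:} Statements~\ref{s:iff} and~\ref{s:mse} need only a finite variance, whereas Statements~\ref{s:rate} and~\ref{s:set} use \ref{a:noise}. The exponent $2/\beta$ cannot be lowered in the estimate $\|\xi_n\|=O(\gamma_n)$. However, $x_n$ responds only to time averages of $\xi_n$, so its own rate may survive under fewer moments when $\alpha$ is large.

\end{document}
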